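# When Whitening Improves Robustness to Spurious Correlations: Max-Margin Limits at Every Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening has been proposed as a way to keep linear probes from relying on spurious features. Holstege et al. (2026) support this with a limit theorem for the empirically whitened max-margin classifier. Their theorem requires more noise features than observations, and a vanishing variance per noise feature. We remove both restrictions. We also derive limits for ridge whitening and, under their scaling of the noise, for the nonlinear shrinkage estimator used in their experiments. We then prove strict comparisons between these limits. Under their scaling, the classifier without whitening has higher worst-group accuracy than the empirically whitened one at every aspect ratio above the separability threshold. With stronger noise and fewer features than observations, the order can reverse, and whitening lifts worst-group accuracy from below chance to above it.

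## 1 Introduction

A linear probe can fit its training data using a feature that is only spuriously correlated with the label. It then performs poorly on groups where the correlation fails (Sagawa et al., 2020). Holstege et al. (2026) propose whitening the representation before fitting. Their Theorem 1 concerns a model with one core feature, one spurious feature, $q$ noise features and $n$ observations. It gives the limiting coefficients of the empirically whitened max-margin classifier when $q/n\to\psi>1$ and the total noise variance is fixed.

In that regime all training margins equal one, so the classifier is a least-squares interpolator. This reduction fails when $\psi<1$, and it fails for regularized covariance estimators. The theorem also makes no comparison with the classifier that does not whiten.

We address all three points. First, we treat empirical whitening for every $\psi\in(0,\infty)$, including the window $q=n+O(1)$, where the coefficients have a random limit. Second, we obtain limits for regularized whitening. Third, we compare the resulting classifiers. The comparisons show that the scaling in the earlier theorem cannot explain a benefit of empirical whitening, and they identify a scaling that can.

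Section 2 reviews earlier work and Section 3 defines the classifiers. Section 4 introduces the model and states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Related work

**Whitening and spurious correlations:** The closest work is Holstege et al. (2026). For $q+2<n$ they treat only noiseless core and spurious features, using the uniform-margin theorem of Puli et al. (2023). Measuring the margin in the metric of the sample covariance goes back at least to the $\Sigma$-SVM of Shivaswamy and Jebara (2010). Wadia et al. (2021) argue that whitening can harm generalization by discarding second-moment information.

**High-dimensional max-margin classifiers:** Exact limits without whitening are known for several Gaussian models (Montanari et al., 2019; Deng et al., 2022), including models with groups (Kini et al., 2021). Salehi et al. (2020) allow other penalties that are fixed in advance, whereas a whitening penalty depends on the training data. Like these works, we use the convex Gaussian min-max theorem. The use of a limiting problem over random variables follows Montanari et al. (2019), and our separability threshold has the form found by Candès and Sur (2020). The threshold and the unwhitened limit are thus of a known type. We derive them because the comparisons need them.

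**Implicit regularization by noise features:** Independent noise features act as a ridge penalty on a least-squares interpolator (Kobak et al., 2020). This is the mechanism behind the parameter $\delta$ in Theorem 1(c). For max-margin classifiers, Shamir (2022) shows that such features induce a squared hinge loss on the remaining coordinates. Neither work compares group accuracies with and without whitening.

## 3 Whitening and the max-margin classifier

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ be centered observations with labels $y_i\in\{-1,1\}$. Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the nonzero eigenvalues of $\frac1{n-1}\sum_i\boldsymbol x_i\boldsymbol x_i^\top$, with eigenvectors $\boldsymbol e_j$. Suppose we whiten using adjusted eigenvalues $\tilde\lambda_j>0$ and then maximize the margin. In the original coordinates, the classifier is

$$
\hat{\boldsymbol w}=\arg\min_{\boldsymbol w\in\operatorname{span}\{\boldsymbol x_i\}}\ \sum_{j=1}^k\tilde\lambda_j(\boldsymbol e_j^\top\boldsymbol w)^2\quad\text{s.t.}\quad y_i\boldsymbol w^\top\boldsymbol x_i\ge1\ \ \forall i. \tag{1}
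$$

*Empirical whitening* takes $\tilde\lambda_j=\lambda_j$. *No whitening* takes $\tilde\lambda_j=1$.

### 3.1 Estimating the covariance matrix

*Ridge whitening* adds a constant to every $\lambda_j$. *Nonlinear shrinkage* (Ledoit and Wolf, 2020, eq. 4.3) takes

$$
\tilde\lambda_j=\frac{\lambda_j}{|1-c-c\lambda_j\hat m(\lambda_j)|^2},\qquad 
\hat m(x)=\frac1k\sum_{i=1}^k\frac1{h_n\lambda_i}\,\mathcal H\Big(\frac{x-\lambda_i}{h_n\lambda_i}\Big). \tag{2}
$$

Here $h_n\asymp n^{-1/3}$ and $\mathcal H(x)=\lim_{\varepsilon\downarrow0}\int f(t)(t-x-\mathrm i\varepsilon)^{-1}dt$, where $f(t)=\frac3{4\sqrt5}(1-t^2/5)_+$ is the Epanechnikov kernel. When $d\le n-1$, we have $c=d/(n-1)$. When $d>n-1$, Holstege et al. (2026) compute the adjustment from the Gram matrix, which we formalize as $c=(n-1)/d$.

## 4 Synthetic data-generating process

We use the data-generating process (DGP) of Holstege et al. (2026). The training labels are exactly balanced. The spurious attribute satisfies $a=\pm y$ with probability $\kappa_\pm=(1\pm\rho)/2$, where $0<\rho<1$. Given $(y,a)$, the observation $(x_c,\gamma x_a,\boldsymbol\epsilon)\in\mathbb R^{q+2}$ has independent components

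$$
x_c\sim\mathcal N(y,\sigma^2),\qquad x_a\sim\mathcal N(a,\sigma^2),\qquad \boldsymbol\epsilon\sim\mathcal N(\boldsymbol 0,s_n^2I_q),\qquad s_n^2=\sigma_\epsilon^2/q>0.
$$

The sample is then centered. We fix $\sigma,\gamma>0$ and $\rho$, allow $\sigma_\epsilon$ to depend on $n$, and assume throughout that

$$
q/n\to\psi\in(0,\infty),\qquad s_n\to s\in[0,\infty).
$$

A fixed $\sigma_\epsilon$, as in the earlier theorem, gives $s=0$.

We summarize a classifier $\boldsymbol w=(w_c,w_s,\boldsymbol w_\epsilon)$ by

$$
\boldsymbol b=(b_1,b_2)^\top=(w_c,\gamma w_s)^\top,\qquad \alpha=s_n\|\boldsymbol w_\epsilon\|.
$$

Test points are centered with the training mean. The first two coordinates of that mean tend to zero, and the rest are Gaussian and independent of the centered sample. Centering therefore shifts test scores by $o_p(\|\hat{\boldsymbol b}\|+\hat\alpha)$. Consequently, the worst accuracy over the four groups $(y,a)$ is

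$$
\Phi\left(\frac{\hat b_1-|\hat b_2|}{\sqrt{\sigma^2\|\hat{\boldsymbol b}\|^2+\hat\alpha^2}}\right)+o_p(1), \tag{3}
$$

where $\Phi$ is the standard normal distribution function. We write $\mathrm{Acc}$ for its limit.

Let $A=\pm1$ with probability $\kappa_\pm$, and let $Z_1,Z_2,G$ be standard normal, all independent. The vector $S=(1+\sigma Z_1,\ A+\sigma Z_2)^\top$ has the law of $y(x_c,x_a)^\top$. With $\zeta=1+\sigma^2$, define

$$
\Sigma=\mathbb E SS^\top=\begin{pmatrix}\zeta&\rho\\ \rho&\zeta\end{pmatrix},\qquad 
\boldsymbol\beta=\mathbb ES=\begin{pmatrix}1\\ \rho\end{pmatrix},\qquad 
\Gamma=\operatorname{diag}(1,\gamma^{-2}),
$$

$$
\boldsymbol b^\circ=\Sigma^{-1}\boldsymbol\beta=\frac{(\zeta-\rho^2,\ \rho\sigma^2)^\top}{\zeta^2-\rho^2},\qquad 
\tau^2=1-\boldsymbol\beta^\top\boldsymbol b^\circ,\qquad 
\psi_*=\min_{\boldsymbol b}\mathbb E(\boldsymbol b^\top S+G)_-^2\in(0,\tfrac12].
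$$

Here $x_\pm=\max(\pm x,0)$.

### 4.1 Empirical whitening

**Theorem 1 (Whitened max-margin limits at every aspect ratio).** *Let $(\hat{\boldsymbol b},\hat\alpha)$ come from empirical whitening, and put $\nu=|q-n+3|+1$.*

*(a) The probability that the sample is separable tends to zero if $\psi<\psi_*$, and to one if $\psi>\psi_*$.*

*(b) Let $\psi_*<\psi<1$. With $M=\boldsymbol b^\top S+\alpha G$ and $W=\max(1,\theta M)-M$, the system*

$$
\mathbb E[SW]=\boldsymbol 0,\qquad \theta\,\mathbb P(\theta M>1)=1-\psi,\qquad \mathbb EW^2=\psi\alpha^2 \tag{4}
$$

*has exactly one solution $(\boldsymbol b,\alpha,\theta)\in\mathbb R^2\times(0,\infty)\times(0,1)$, and $(\hat{\boldsymbol b},\hat\alpha)\xrightarrow{p}(\boldsymbol b,\alpha)$. This limit depends on neither $\gamma$ nor $s$.*

*(c) Let $\psi\ge1$ and $\nu\to\infty$. With $\delta=s^2(\psi-1)$,*

$$
\hat{\boldsymbol b}\xrightarrow{p}\boldsymbol b_\delta:=(\Sigma+\delta\Gamma)^{-1}\boldsymbol\beta,\qquad 
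\frac\nu n\,\hat\alpha^2\xrightarrow{p}\mathbb E(1-\boldsymbol b_\delta^\top S)^2.
$$

*(d) Let $\nu$ be constant. With $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,I_2)$ and an independent chi-squared variable $\chi^2_\nu$,*

$$
\Big(\hat{\boldsymbol b},\ \frac{\hat\alpha^2}{n}\Big)\xrightarrow{d}
\Big(\boldsymbol b^\circ+\frac{\tau\,\Sigma^{-1/2}\boldsymbol Z}{\sqrt{\chi^2_\nu}},\ \frac{\tau^2}{\chi^2_\nu}\Big).
$$

Appendix A.3 contains the proof. Theorem 1 of Holstege et al. (2026) is part (c) with $\psi>1$ and $\sigma_\epsilon$ fixed. At $\psi=1$, parts (c) and (d) give $\mathrm{Acc}=1/2$.

Part (c) also shows that whitening does not remove the scale of the spurious feature when $\psi>1$ and $s>0$. In that case

$$
\frac{\gamma\hat w_s}{\hat w_c}\xrightarrow{p}\frac{\rho(\sigma^2+\delta)}{\zeta-\rho^2+\delta/\gamma^2},
$$

so $\mathrm{Acc}<1/2$ exactly when $\delta(\rho-\gamma^{-2})>(1-\rho)(\zeta+\rho)$. The correction can be large. The parameter values in Figure 1 of Holstege et al. (2026) give $\delta\approx0.2$ and a ratio of about $0.44$, against $0.022$ at $\delta=0$.

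### 4.2 Regularized whitening

Let $L^2$ be the space of square-integrable functions of $(S,G)$. Let $P$ be the orthogonal projection onto the span of the two coordinates of $S$. Consider the convex problem

$$
\begin{aligned}
\min_{U\in L^2,\ \boldsymbol b,\ \alpha}\quad &J=\xi_1\|U\|^2+\xi_2\|PU\|^2+\eta\,(\alpha^2+s^2\boldsymbol b^\top\Gamma\boldsymbol b)\\
\text{s.t.}\quad &U\ge1,\qquad \|U-\boldsymbol b^\top S-\alpha G\|\le\sqrt\psi\,\alpha,
\end{aligned} \tag{5}
$$

with weights given by the following table.

| Preprocessing | $\tilde\lambda_j$ | $(\xi_1,\xi_2,\eta)$ | Conditions |
|---|---|---|---|
| Empirical (emp) | $\lambda_j$ | $(1,0,0)$ | $\psi<1$ |
| Ridge | $\lambda_j+\eta s_n^2$ | $(1,0,\eta)$ | $\eta>0$ fixed |
| Nonlinear shrinkage (LW) | equation (2) | $(0,1,\max(1,\psi))$ | $s=0$, $\psi\ne1$ |
| None | $1$ | $(0,0,1)$ | – |

**Theorem 2 (Limits under regularized whitening).** *Let $\psi>\psi_*$. For each row of the table, problem (5) has a unique minimizer $(U,\boldsymbol b,\alpha)$, and the classifier (1) satisfies $(\hat{\boldsymbol b},\hat\alpha)\xrightarrow{p}(\boldsymbol b,\alpha)$.*

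The proof is in Appendix A.4. Lemma 1 reduces (5) to finitely many scalar equations.

### 4.3 When whitening helps

**Theorem 3 (Spurious reliance and worst-group accuracy).** *Let $\psi>\psi_*$.*

*(a) Consider empirical whitening with $\psi<1$ and any $s$, or any other row of the table with $s=0$. The limit satisfies $b_1>0$ and*

$$
0<\frac{b_2}{b_1}<\frac{b_2^\circ}{b_1^\circ}=\frac{\rho\sigma^2}{\zeta-\rho^2}<1.
$$

*In particular, $\mathrm{Acc}>1/2$.*

*(b) Let $s=0$. Then*

$$
\mathrm{Acc}_{\rm none}>\mathrm{Acc}_{\rm emp}\qquad\text{for every }\psi>\psi_*.
$$

*Moreover, $\mathrm{Acc}_{\rm ridge}>\mathrm{Acc}_{\rm emp}$ for all $\psi\ge1$ and $\eta>0$, and $\mathrm{Acc}_{\rm LW}>\mathrm{Acc}_{\rm emp}$ for all $\psi>1$. As $\psi\to1$, $\mathrm{Acc}_{\rm LW}$ stays bounded away from $1/2$.*

*(c) Let $1/2<\psi<1$ and $\rho\gamma^2>1$. For all sufficiently large $s$,*

$$
\mathrm{Acc}_{\rm none}<\tfrac12<\mathrm{Acc}_{\rm emp}.
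$$

The proof is in Appendix A.5. By part (a), the spurious-to-core ratio found by Holstege et al. (2026) is the largest among these deterministic limits when $s=0$.

Part (b) holds for all $\sigma$, $\rho$ and $\gamma$. When $s=0$, the scale $\gamma$ disappears from (5) even without whitening, so there is no dependence on scale for whitening to correct. Part (b) also shows that nonlinear shrinkage avoids the collapse of empirical whitening at $q\approx n$. Part (c) gives a regime in which the scale does cause the unwhitened classifier to fail, and whitening repairs it.

## 5 Discussion and Conclusion

In this DGP, the value of empirical whitening depends on the variance per noise feature. If that variance vanishes, empirical whitening strictly lowers the limiting worst-group accuracy. If it does not vanish, whitening gives invariance to feature scales when $\psi<1$ and loses this invariance when $\psi>1$. These findings do not contradict the simulations of Holstege et al. (2026), in which $s_n$ is not small and the main results use nonlinear shrinkage.

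Our analysis has limitations. It uses Gaussian noise and omits the boundary $\psi=\psi_*$. For nonlinear shrinkage it requires $s=0$ and $\psi\ne1$. When $s>0$, the leading sample eigenvectors mix signal and noise, and that case remains open. We make no claims about learned representations.

## A Proofs

Throughout, "w.h.p." means with probability tending to one, and $K$ is a constant that may change between lines. We use two standard facts.

- For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m-\sqrt k-t,\ \sqrt m+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- If $V$ is a $k\times k$ standard Wishart matrix with $m\ge k$ degrees of freedom and $\boldsymbol z\ne\boldsymbol 0$ is fixed, then $\|\boldsymbol z\|^2/\boldsymbol z^\top V^{-1}\boldsymbol z\sim\chi^2_{m-k+1}$ (Muirhead, 1982).

Since $S$ has a positive density, $c_0:=\min_{\|\boldsymbol b\|=1}\|(\boldsymbol b^\top S)_-\|>0$. The minimum defining $\psi_*$ is therefore attained and positive. Taking $\boldsymbol b=\boldsymbol 0$ shows that $\psi_*\le1/2$.

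### A.1 The limiting problem

Write $W=U-\boldsymbol b^\top S-\alpha G$ and $p=\mathbb P(U>1)$.

**Lemma 1 (Optimality conditions).** *Let $\psi>\psi_*$ and take any row of the table. Problem (5) has a feasible point at which the norm constraint is strict, and it has a unique minimizer. A triple with $\alpha>0$ is the minimizer if and only if, for some $\mu>0$,*

$$
U=\max(1,\ \theta\,\boldsymbol b^\top S+tG),\qquad \theta=\frac{\mu-\xi_2}{\mu+\xi_1},\qquad t=\frac{\mu\alpha}{\mu+\xi_1}, \tag{6}
$$

$$
\mu\,\mathbb E[SW]=\eta s^2\Gamma\boldsymbol b,\qquad 
\eta\alpha=\mu\big(tp-(1-\psi)\alpha\big),\qquad 
\mathbb EW^2=\psi\alpha^2. \tag{7}
$$

*Moreover, $0<\theta\le1$.*

*Proof.* **Existence.** Choose $\boldsymbol b'$ with $\|(\boldsymbol b'^\top S+G)_-\|<\sqrt\psi$. For large $\alpha$, the choice $\boldsymbol b=\alpha\boldsymbol b'$ and $U=\max(1,\boldsymbol b^\top S+\alpha G)$ gives

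$$
\|W\|/\alpha=\|(1/\alpha-\boldsymbol b'^\top S-G)_+\|<\sqrt\psi.
$$

At any feasible point, $U\ge0$ implies $c_0\|\boldsymbol b\|\le\|U-\boldsymbol b^\top S\|\le(1+\sqrt\psi)\alpha$. Also $\mathbb E[GU]=\alpha+\mathbb E[GW]$. Hence

$$
1\le\|U\|+\|\boldsymbol b\|\le K\alpha,\qquad (1-\sqrt\psi)\,\alpha\le\mathbb E[GU]\le\|U\|. \tag{8}
$$

Each row has $\eta>0$, or else $\xi_1=1$ and $\psi<1$. So the continuous convex function $J$ is coercive on the closed convex feasible set, and a minimizer exists.

**Optimality conditions.** By Slater's condition there is a multiplier $\Lambda\ge0$ such that every minimizer also minimizes $J/2+\Lambda(\|W\|-\sqrt\psi\alpha)$ subject only to $U\ge1$, with complementary slackness. If $\Lambda=0$, we get $\alpha=0$ when $\eta>0$, and $U\equiv1$ in the empirical row. Both contradict (8). Thus $\Lambda>0$ and $\|W\|=\sqrt\psi\alpha>0$ at every minimizer.

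Put $\mu=\Lambda/\|W\|$. Stationarity in $\boldsymbol b$ is the first equation of (7). If $\xi_2>0$, then $s=0$, and this equation gives $PU=\boldsymbol b^\top S$. Stationarity in $U$ says that $\xi_1U+\xi_2PU+\mu W\ge0$, with equality where $U>1$. This is (6). Stationarity in $\alpha$ says that $\eta\alpha=\mu(\mathbb E[GW]+\psi\alpha)$. Gaussian integration by parts gives $\mathbb E[GU]=tp$, which yields the second equation of (7). By convexity, these conditions are also sufficient.

**Uniqueness.** Take two minimizers, the second marked by primes. The norm constraint is active at both and at their midpoint. Equality in the triangle inequality gives $W/\alpha=W'/\alpha'$, that is,

$$
(U-\boldsymbol b^\top S)/\alpha=(U'-\boldsymbol b'^\top S)/\alpha'.
$$

If $\eta>0$, strict convexity gives $\alpha=\alpha'$. In the empirical row it gives $U=U'$, and then $\alpha=\alpha'$ because $U\ge1$ is not a linear function of $S$. In both cases $U-U'=(\boldsymbol b-\boldsymbol b')^\top S$. By (6), $U=U'=1$ on an event of positive probability. Since $S$ has a density, $\boldsymbol b=\boldsymbol b'$, and so $U=U'$.

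**Range of $\theta$.** This is immediate if $\xi_2=0$. For nonlinear shrinkage, $t=\alpha$, so (7) gives $\max(1,\psi)=\mu(p+\psi-1)<\mu\psi$. Thus $\mu>1$ and $\theta=1-1/\mu\in(0,1)$. ∎

### A.2 From the sample to the limiting problem

We condition on the labels and order the sample so that $y_i=(-1)^i$. Let $\boldsymbol S$ and $N$ have rows $S_i^\top=y_i(x_{c,i},x_{a,i})$ and $y_i\boldsymbol\epsilon_i^\top/s_n$, both taken before centering. The $S_i$ are independent copies of $S$, and $N$ is an independent standard Gaussian matrix.

Put $\Pi=I-\boldsymbol y\boldsymbol y^\top/n$, $C=\Pi\boldsymbol S$ and $\boldsymbol v=s_n\boldsymbol w_\epsilon$. The vector of margins on the centered data is

$$
\boldsymbol u=X\boldsymbol w=C\boldsymbol b+\Pi N\boldsymbol v,\qquad X:=\big(C\Gamma^{-1/2},\ s_n\Pi N\big).
$$

We have $C^\top C/n\xrightarrow{p}\Sigma$ and $C^\top\boldsymbol 1/n\xrightarrow{p}\boldsymbol\beta$. Let $P_n$ project onto $\operatorname{col}(C)$, and put $N_\perp=(\Pi-P_n)N$. Given $C$, this is an $(n-3)\times q$ standard Gaussian matrix in suitable coordinates.

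With $\|\boldsymbol u\|_n^2=\|\boldsymbol u\|^2/n$, define

$$
\mathcal F_n=\{(\boldsymbol u,\boldsymbol b,\boldsymbol v):\boldsymbol u=C\boldsymbol b+\Pi N\boldsymbol v\ge\boldsymbol 1\},
$$

$$
J_n=\xi_1\|\boldsymbol u\|_n^2+\xi_2\|P_n\boldsymbol u\|_n^2+\eta(\|\boldsymbol v\|^2+s^2\boldsymbol b^\top\Gamma\boldsymbol b).
$$

The *size* of a triple is $\|\boldsymbol u\|_n^2+\|\boldsymbol b\|^2+\|\boldsymbol v\|^2$.

**Lemma 2 (Convergence of near-minimizers).** *If $\psi<\psi_*$, then $\mathcal F_n$ is empty w.h.p. If $\psi>\psi_*$, take any row of the table, and let (5) have value $J^*$ and minimizer $(U^*,\boldsymbol b^*,\alpha^*)$. Then:*

1. *W.h.p., the size is at most $KJ_n$ throughout $\mathcal F_n$.*
2. *W.h.p. $\mathcal F_n$ is nonempty, and $\min_{\mathcal F_n}J_n\le J^*+o_p(1)$.*
3. *Any random points of $\mathcal F_n$ with $J_n\le J^*+o_p(1)$ satisfy $(\boldsymbol b,\|\boldsymbol v\|)\xrightarrow{p}(\boldsymbol b^*,\alpha^*)$.*

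*Proof.* **Step 1: bounds.** The functions $\boldsymbol b\mapsto\|(C\boldsymbol b)_-\|_n$ converge pointwise to $\|(\boldsymbol b^\top S)_-\|$ and have bounded Lipschitz constants w.h.p. They therefore converge uniformly on the unit circle. W.h.p., every point of $\mathcal F_n$ then satisfies $\frac{c_0}2\|\boldsymbol b\|\le\|\Pi N\boldsymbol v\|_n\le K\|\boldsymbol v\|$, so that

$$
\|\boldsymbol u\|_n+\|\boldsymbol b\|\le K\|\boldsymbol v\|. \tag{9}
$$

If $\psi<1$, we also have $\|\boldsymbol v\|\le K\|N_\perp\boldsymbol v\|_n\le K\|\boldsymbol u\|_n$ w.h.p. This proves statement 1.

**Step 2: Gaussian comparison.** We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2014, Theorem II.1 and eq. 21), which builds on work of Gordon and Stojnic. Let $\boldsymbol z$ and $\boldsymbol l$ range over compact sets, let $f$ be continuous, and let $N,\boldsymbol g,\boldsymbol h$ have independent standard normal entries. Put

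$$
\Psi=\min_{\boldsymbol z}\max_{\boldsymbol l}\ \boldsymbol l^\top N\boldsymbol z+f(\boldsymbol z,\boldsymbol l),\qquad
\tilde\Psi=\min_{\boldsymbol z}\max_{\boldsymbol l}\ \|\boldsymbol z\|\boldsymbol g^\top\boldsymbol l+\|\boldsymbol l\|\boldsymbol h^\top\boldsymbol z+f(\boldsymbol z,\boldsymbol l).
$$

The theorem states that $\mathbb P(\Psi<x)\le2\mathbb P(\tilde\Psi\le x)$ for all $x$. If both sets are convex and $f$ is convex-concave, then also $\mathbb P(\Psi>x)\le2\mathbb P(\tilde\Psi\ge x)$. Further minimization variables that enter only $f$ are allowed: append them to $\boldsymbol z$ with a factor $\varepsilon$ and let $\varepsilon\to0$.

We apply this conditionally on $\boldsymbol S$, with $\boldsymbol l$ in the ball of radius $n^{-1/2}$ in $\boldsymbol y^\perp$. For a compact set $\mathcal T\subset\boldsymbol y^\perp\times\mathbb R^2\times\mathbb R^q$ that depends only on $\boldsymbol S$, the two values are

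$$
\Psi(\mathcal T)=\min_{\mathcal T}\|C\boldsymbol b+\Pi N\boldsymbol v-\boldsymbol u\|_n,\qquad
\tilde\Psi(\mathcal T)=\min_{\mathcal T}\Big(\big\|C\boldsymbol b+\|\boldsymbol v\|\Pi\boldsymbol g-\boldsymbol u\big\|_n+\frac{\boldsymbol h^\top\boldsymbol v}{\sqrt n}\Big)_+ .
$$

A minimum over the empty set is $+\infty$.

**Step 3: upper bound.** Fix $\varepsilon>0$. Mixing the minimizer of (5) with a strictly feasible point gives a strictly feasible $(U,\boldsymbol b,\alpha)$ with $J<J^*+\varepsilon$.

Put $u_i^0=U(S_i,g_i)$. Add $2|\boldsymbol y^\top\boldsymbol u^0|/n=o_p(1)$ to each entry in the class with the smaller sum. The resulting vector $\boldsymbol u$ lies in $\boldsymbol y^\perp$ and satisfies $\boldsymbol u\ge\boldsymbol 1$. Put $\boldsymbol v=-\alpha\boldsymbol h/\|\boldsymbol h\|$. By the law of large numbers, $J_n\to J$ at this point, and the expression in parentheses in $\tilde\Psi$ tends to $\|W\|-\sqrt\psi\alpha<0$.

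Let $\mathcal T$ be the convex compact set defined by $\boldsymbol u\ge\boldsymbol 1$, $J_n\le J^*+\varepsilon$ and a sufficiently large bound on the size. We have shown that $\tilde\Psi(\mathcal T)=0$ w.h.p. Letting $x\downarrow0$ in the second comparison inequality gives $\mathbb P(\Psi>0)\le2\mathbb P(\tilde\Psi>0)\to0$. Hence $\mathcal T$ meets $\mathcal F_n$ w.h.p., which proves statement 2.

**Step 4: limit points.** Realize $(S_i,g_i)$ and $h_j$ as infinite independent sequences. Almost surely, the empirical law of $(S_i,g_i)$ converges weakly and with second moments, $\boldsymbol y^\top\boldsymbol S/n$ and $\boldsymbol y^\top\boldsymbol g/n$ tend to zero, and $\|\boldsymbol h\|^2/n\to\psi$. Fix such a realization.

Suppose that along a subsequence we have triples of bounded size at which the objective in $\tilde\Psi$ tends to zero, with $\boldsymbol u\ge e\boldsymbol 1$ for a fixed $e\in\{0,1\}$. Pass to a further subsequence along which $(\boldsymbol b,\|\boldsymbol v\|)\to(\boldsymbol b_\infty,\alpha_\infty)$ and the empirical law of $(S_i,g_i,u_i)$ converges weakly to that of some $(S,G,\tilde U)$.

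The $\|S_i\|^2$ are uniformly integrable under the empirical laws, and $\|\boldsymbol u\|_n$ is bounded. Hence $\boldsymbol S^\top\boldsymbol u/n\to\mathbb E[S\tilde U]$. With $U=\mathbb E[\tilde U\mid S,G]$, this gives $\|P_n\boldsymbol u\|_n\to\|PU\|$. Now use $\boldsymbol h^\top\boldsymbol v\ge-\|\boldsymbol h\|\|\boldsymbol v\|$, lower semicontinuity of second moments, and Jensen's inequality. They yield

$$
U\ge e,\qquad \|U-\boldsymbol b_\infty^\top S-\alpha_\infty G\|\le\sqrt\psi\,\alpha_\infty,\qquad J(U,\boldsymbol b_\infty,\alpha_\infty)\le\limsup J_n. \tag{10}
$$

**Step 5: lower bounds.** If sets $\mathcal T_n$ satisfy $\liminf\tilde\Psi(\mathcal T_n)>0$ almost surely, then

$$
\mathbb P(\Psi(\mathcal T_n)=0)\le2\mathbb P(\tilde\Psi(\mathcal T_n)\le1/n)\to0.
$$

For statement 3, choose deterministic $\varepsilon_n\to0$ such that the given points have $J_n\le J^*+\varepsilon_n$ w.h.p. Fix $\varepsilon>0$. Let $\mathcal T_n$ consist of the triples of size at most $K$ with $\boldsymbol u\ge\boldsymbol 1$, $J_n\le J^*+\varepsilon_n$ and $\|(\boldsymbol b,\|\boldsymbol v\|)-(\boldsymbol b^*,\alpha^*)\|\ge\varepsilon$. If $\liminf\tilde\Psi(\mathcal T_n)=0$, then (10) produces a second minimizer of (5), contradicting Lemma 1. So $\mathcal T_n$ misses $\mathcal F_n$ w.h.p. Together with statement 1, this proves statement 3.

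Finally, let $\psi<\psi_*$. Let $\mathcal T_n$ consist of the triples of size at most $K$ with $\boldsymbol u\ge\boldsymbol 0$ and $\|\boldsymbol v\|=1$. By (9), w.h.p. any point of $\mathcal F_n$ can be rescaled to show that $\Psi(\mathcal T_n)=0$. But if $\liminf\tilde\Psi(\mathcal T_n)=0$, then (10) gives $\mathbb E(\boldsymbol b_\infty^\top S+G)_-^2\le\psi$, which is impossible. So $\mathcal F_n$ is empty w.h.p. ∎

### A.3 Proof of Theorem 1

Under empirical whitening, the fitted margins $\boldsymbol u$ minimize $\|\boldsymbol u\|_n^2$ over $\boldsymbol u\in\operatorname{col}(X)$ with $\boldsymbol u\ge\boldsymbol 1$. The classifier is the minimum-norm solution of $X\boldsymbol w=\boldsymbol u$.

**Parts (a) and (b).** Part (a) follows from Lemma 2, using the last row of the table when $\psi>\psi_*$. In the empirical row, $\mu\mapsto\theta=\mu/(1+\mu)$ maps $(0,\infty)$ onto $(0,1)$, and $t=\theta\alpha$. Equations (6) and (7) are then exactly (4). Lemma 1 gives existence and uniqueness of $(U,\boldsymbol b,\alpha)$, and $U=\max(1,\theta M)$ determines $\theta$. Lemma 2 gives the convergence.

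**Parts (c) and (d).** We proceed in three steps.

*Step 1: the margins are nearly uniform.* If $q\ge n-3$, then $\operatorname{col}(X)=\boldsymbol y^\perp$ almost surely. This space contains $\boldsymbol 1$, so $\boldsymbol u=\boldsymbol 1$, as in Holstege et al. (2026).

Now let $q<n-3$ and $\psi=1$. Fix $\varepsilon>0$, put $U=1+\varepsilon G_+$, and choose $\alpha$ with $2\alpha\mathbb E[GU]>\|U\|^2$. Then $\|U-\alpha G\|<\alpha$. Hence $(U,\boldsymbol 0,\alpha)$ is feasible in (5) for some aspect ratio $\psi'\in(\psi_*,1)$. Lemma 2, applied to the first $\lfloor\psi'n\rfloor$ noise features, gives $\|\boldsymbol u\|_n\le1+\varepsilon+o_p(1)$. Since $\boldsymbol u\ge\boldsymbol 1$ and $\varepsilon$ is arbitrary, $\|\boldsymbol u-\boldsymbol 1\|_n^2\le\|\boldsymbol u\|_n^2-1\xrightarrow{p}0$.

In both cases,

$$
\bar{\boldsymbol b}:=(C^\top C)^{-1}C^\top\boldsymbol u\xrightarrow{p}\boldsymbol b^\circ,\qquad 
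\|\boldsymbol r\|_n^2\xrightarrow{p}\tau^2,\quad\text{where }\boldsymbol r:=(I-P_n)\boldsymbol u .
$$

*Step 2: an exact representation.* Put $L=(C^\top C)^{-1}C^\top N$. Given $C$, this is $(C^\top C)^{-1/2}$ times a $2\times q$ standard Gaussian matrix that is independent of $N_\perp$. The equation $X\boldsymbol w=\boldsymbol u$ is equivalent to

$$
N_\perp\boldsymbol v=\boldsymbol r,\qquad \boldsymbol b=\bar{\boldsymbol b}-L\boldsymbol v.
$$

Because $\operatorname{col}(X)=\operatorname{col}(C)\oplus\operatorname{col}(N_\perp)$, both separability and $\boldsymbol u$ depend only on $C$ and $\operatorname{col}(N_\perp)$.

Let $\boldsymbol v_0=N_\perp^\dagger\boldsymbol r$. If $q\ge n-3$, then $\|\boldsymbol v_0\|^2=\boldsymbol r^\top(N_\perp N_\perp^\top)^\dagger\boldsymbol r$, and $\boldsymbol r$ depends only on $C$. If $q<n-3$, write $N_\perp=OV^{1/2}$ with $V=N_\perp^\top N_\perp$. By rotational invariance, $V$ is Wishart and independent of $(C,O)$. Also $\|\boldsymbol v_0\|^2=\boldsymbol z^\top V^{-1}\boldsymbol z$, where $\boldsymbol z=O^\top\boldsymbol r$ depends only on $(C,O)$ and has norm $\|\boldsymbol r\|$.

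In both cases the Wishart identity applies with $\nu$ degrees of freedom. Together with the independence of $L$, it gives

$$
\|\boldsymbol v_0\|^2=\frac{\|\boldsymbol r\|^2}{\chi^2_\nu},\qquad 
\tilde{\boldsymbol b}:=\bar{\boldsymbol b}-L\boldsymbol v_0=\bar{\boldsymbol b}+\frac{\|\boldsymbol r\|_n}{\sqrt{\chi^2_\nu}}\Big(\frac{C^\top C}n\Big)^{-1/2}\boldsymbol Z, \tag{11}
$$

where $\boldsymbol Z$ is standard normal and independent of $(C,N_\perp)$.

*Step 3: the minimum-norm solution.* Write $\boldsymbol v=\boldsymbol v_0+\boldsymbol v_1$ with $\boldsymbol v_1\in\ker N_\perp$, and let $L_1$ be the restriction of $L$ to this kernel. The kernel has dimension $(q-n+3)_+$, so $L_1L_1^\top\xrightarrow{p}(\psi-1)\Sigma^{-1}$. We minimize

$$
s_n^2\|\boldsymbol w\|^2=s_n^2\boldsymbol b^\top\Gamma\boldsymbol b+\|\boldsymbol v_0\|^2+\|\boldsymbol v_1\|^2,\qquad \boldsymbol b=\tilde{\boldsymbol b}-L_1\boldsymbol v_1.
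$$

The solution satisfies

$$
\boldsymbol v_1=s_n^2L_1^\top\Gamma\hat{\boldsymbol b},\qquad \hat{\boldsymbol b}=(I+s_n^2L_1L_1^\top\Gamma)^{-1}\tilde{\boldsymbol b}.
$$

If $\nu$ is constant, then $\psi=1$, so $\hat{\boldsymbol b}-\tilde{\boldsymbol b}$ and $\|\boldsymbol v_1\|$ tend to zero in probability. Part (d) follows from (11).

If $\nu\to\infty$, then (11) gives $\tilde{\boldsymbol b}\xrightarrow{p}\boldsymbol b^\circ$ and $\frac\nu n\|\boldsymbol v_0\|^2\xrightarrow{p}\tau^2$. Hence $\hat{\boldsymbol b}\xrightarrow{p}(I+\delta\Sigma^{-1}\Gamma)^{-1}\boldsymbol b^\circ=\boldsymbol b_\delta$. Since $\boldsymbol b^\circ-\boldsymbol b_\delta=\delta\Sigma^{-1}\Gamma\boldsymbol b_\delta$,

$$
\frac\nu n\|\boldsymbol v_1\|^2\xrightarrow{p}\delta^2\boldsymbol b_\delta^\top\Gamma\Sigma^{-1}\Gamma\boldsymbol b_\delta=(\boldsymbol b^\circ-\boldsymbol b_\delta)^\top\Sigma(\boldsymbol b^\circ-\boldsymbol b_\delta).
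$$

Adding $\tau^2$ gives $\mathbb E(1-\boldsymbol b_\delta^\top S)^2$, which proves part (c). ∎

### A.4 Proof of Theorem 2

We first identify the shrunk eigenvalues. The argument is in the spirit of the consistency results of Ledoit and Wolf (2020). We need a version that is uniform in $j$ and allows two diverging eigenvalues.

**Lemma 3 (Shrunk eigenvalues).** *Let $s=0$, $\psi\ne1$ and $\eta=\max(1,\psi)$. The estimator (2) satisfies*

$$
\max_{j\le2}|\tilde\lambda_j/\lambda_j-1|\xrightarrow{p}0,\qquad \max_{3\le j\le k}|\tilde\lambda_j/(\eta s_n^2)-1|\xrightarrow{p}0.
$$

*Proof.* Formula (2) is equivariant under scaling. We may therefore divide all eigenvalues by $s_n^2\max(d,n-1)/(n-1)\sim\eta s_n^2$. After this rescaling, $\lambda_1,\lambda_2\xrightarrow{p}\infty$. Note also that $c\to\min(\psi,1/\psi)<1$.

**Location of the other eigenvalues.** We claim that they lie within $o_p(1)$ of $I_c=[(1-\sqrt c)^2,(1+\sqrt c)^2]$. The matrix $XX^\top/s_n^2$ is $\Pi NN^\top\Pi$ plus a positive semidefinite matrix of rank two. This gives the upper bound, and also the lower bound when $\psi>1$. When $\psi<1$, any unit vector with $\|X\boldsymbol w\|_n=O_p(s_n)$ has $(w_c,w_s)=O_p(s_n)$, so $\|\boldsymbol w_\epsilon\|\xrightarrow{p}1$. The lower bound then follows from $\|X\boldsymbol w\|\ge s_n\|N_\perp\boldsymbol w_\epsilon\|$.

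**The case $j\ge3$.** Let $F_n$ be the empirical distribution function of the $\lambda_j$, and let $F_c$ be the Marchenko–Pastur distribution function. For a standard Gaussian data matrix with $c$ bounded away from zero and one, the corresponding Kolmogorov distance is $O_p(n^{-2/5})$ (Bai et al., 2003). In coordinates on $\boldsymbol y^\perp$, the matrix $X/s_n$ differs from such a matrix in two columns. This changes the distance by at most $2/k$, so $\|F_n-F_c\|_\infty=O_p(n^{-2/5})$.

Direct integration shows that $\mathcal H$ is continuous and of bounded variation, and that $x\mathcal H(x)\to-1$ as $|x|\to\infty$. For fixed $\lambda_0>0$, the function

$$
\lambda\mapsto(h_n\lambda)^{-1}\mathcal H\big((x/\lambda-1)/h_n\big)
$$

thus has supremum and total variation $O(1/h_n)$ on $[\lambda_0,\infty)$, uniformly in $x>0$. Integrating by parts, we can replace $F_n$ by $F_c$ in $\hat m(x)$ at a cost of $O_p(n^{-2/5}/h_n)=o_p(1)$.

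After this replacement, $\hat m$ is the boundary value of the Stieltjes transform of the law of $\lambda(1+h_nT)$. Here $\lambda\sim F_c$, and $T$ is independent with the Epanechnikov density. Conditioning on $T$ shows that this equals

$$
\mathbb E\big[(1+h_nT)^{-1}m_c\big(x/(1+h_nT)\big)\big],
$$

where $m_c$ is the Stieltjes transform of $F_c$. For $c$ bounded away from zero and one, $m_c$ is bounded and uniformly continuous up to the real axis. Hence $\hat m-m_c\xrightarrow{p}0$ uniformly near $I_c$. On $I_c$,

$$
1-c-cx\,m_c(x)=\tfrac12\Big(1-c+x-\mathrm i\sqrt{4c-(x-1-c)^2}\Big),
$$

which has squared modulus $x$. Thus $\tilde\lambda_j\xrightarrow{p}1$ uniformly over $j\ge3$.

**The case $j\le2$.** Let $x\in\{\lambda_1,\lambda_2\}$. Because $|\mathcal H(z)|\le K/(1+|z|)$, the terms $i\le2$ contribute $O(1/(kh_n))=o(1)$ to $x\hat m(x)$. Every other term contributes $-(1+o_p(1))/k$, uniformly in $i$. So $x\hat m(x)\xrightarrow{p}-1$, and the denominator in (2) tends to one. ∎

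*Proof of Theorem 2.* Define

$$
Q_n(\boldsymbol w)=\xi_1\|\boldsymbol u\|_n^2+\xi_2\|P_n\boldsymbol u\|_n^2+\eta s_n^2\|\boldsymbol w\|^2 .
$$

We have $Q_n-J_n=\eta(s_n^2-s^2)\boldsymbol b^\top\Gamma\boldsymbol b$. By statement 1 of Lemma 2, $Q_n/J_n\xrightarrow{p}1$ uniformly on $\mathcal F_n$. Projecting $\boldsymbol w$ onto the span of the data preserves $\boldsymbol u$ and does not increase $Q_n$, so restricting to that span does not change the minimum of $Q_n$.

It therefore suffices to show that the objective in (1), up to a constant factor, is $(1+o_p(1))Q_n$ uniformly on the span. The classifier then has $J_n\le J^*+o_p(1)$, and Lemma 2 applies. This property is immediate in every row except nonlinear shrinkage.

For that row, let $\hat P$ project onto the two leading left singular vectors of $X$. Lemma 3 and $s_n^2=o_p(\lambda_2)$ show that the objective is uniformly

$$
(1+o_p(1))\big(\|\hat P\boldsymbol u\|_n^2+\eta s_n^2\|\boldsymbol w\|^2\big).
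$$

In operator norm, $XX^\top/n=C\Gamma^{-1}C^\top/n+O_p(s_n^2)$. The two nonzero eigenvalues of the first term are bounded away from zero w.h.p., so $\|\hat P-P_n\|_{\rm op}\xrightarrow{p}0$. Finally,

$$
\|\boldsymbol u\|_n^2=\|P_n\boldsymbol u\|_n^2+\|N_\perp\boldsymbol v\|_n^2\le KQ_n\quad\text{w.h.p.}
$$

Replacing $\hat P$ by $P_n$ thus changes the objective by $o_p(1)Q_n$. ∎

### A.5 Proof of Theorem 3

Write $\bar\Phi=1-\Phi$, $\varphi=\Phi'$ and $B(x)=\mathbb E(G-x)_+$, so that $B'=-\bar\Phi$. In this section, subscripts $\pm$ on $m$, $x$ and $z$ label the groups $A=\pm1$. The mean test margins of these groups are $m_\pm=b_1\pm b_2$. For $\boldsymbol b^\circ$ they are

$$
m_\pm^\circ=\frac{1\pm\rho}{\zeta\pm\rho}=\Big(1+\frac{\sigma^2}{2\kappa_\pm}\Big)^{-1}.
$$

**Part (a).** We proceed in two steps.

*Step 1: equations for the group margins.* In every case considered, $\eta s^2=0$, so (7) gives $\mathbb E[S(U-\boldsymbol b^\top S)]=\boldsymbol 0$. Put $\omega^2=\theta^2\sigma^2\|\boldsymbol b\|^2+t^2$ and $x(m)=(\theta m-1)/\omega$. Define

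$$
H(m)=\mathbb E\max(1,\theta m+\omega G)-m=\omega B(x(m))-(1-\theta)m,
$$

$$
D(m)=-H'(m)=1-\theta+\theta\bar\Phi(x(m))>0 .
$$

By (6), $\mathbb E[U-\boldsymbol b^\top S\mid A=\pm1]=H(m_\pm)$, and

$$
\ell:=1-\theta p=\kappa_+D(m_+)+\kappa_-D(m_-)\in(0,1).
$$

Integration by parts gives $\mathbb E[\sigma Z_j(U-\boldsymbol b^\top S)]=-\sigma^2\ell b_j$ for $j=1,2$. Adding and subtracting the two coordinates of $\mathbb E[S(U-\boldsymbol b^\top S)]=\boldsymbol 0$ yields

$$
2\kappa_\pm H(m_\pm)=\sigma^2\ell\,m_\pm. \tag{12}
$$

Since $H(m)+m>1$ and $\ell<1$, it follows that

$$
m_\pm>m_\pm^\circ>0. \tag{13}
$$

In particular $H(m_\pm)>0$. The function $H(m)/m$ is strictly decreasing where $m$ and $H$ are positive. As $\kappa_+>\kappa_-$, equation (12) implies $m_+>m_-$.

Let $\bar D$ be the average of $D$ over $[m_-,m_+]$, and put $R=\ell/\bar D$. Substituting (12) into $H(m_-)-H(m_+)=\bar D\,(m_+-m_-)$ gives

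$$
\frac{m_+}{m_-}=\frac{1+\sigma^2R/(2\kappa_-)}{1+\sigma^2R/(2\kappa_+)}. \tag{14}
$$

The right side is strictly increasing in $R$ and equals $m_+^\circ/m_-^\circ$ at $R=1$.

*Step 2: $R<1$.* We first show that $H''/H$ is nondecreasing on $[m_-,m_+]$. Since $H''=\theta^2\varphi(x)/\omega$ with $x=x(m)$,

$$
\big(\log(H''/H)\big)'=\frac DH-\frac{\theta x}{\omega}\ \ge\ \frac\theta\omega\Big(\frac{\bar\Phi(x)}{B(x)}-x\Big)\ \ge\ 0.
$$

The first inequality uses $D\ge\theta\bar\Phi(x)$ and $0<H\le\omega B(x)$. The second uses $\bar\Phi(x)-xB(x)=\mathbb E(G-x)_+^2\ge0$.

The affine function $l(m)=\kappa_+(m-m_-)-\kappa_-(m_+-m)$ changes sign from negative to positive at some $m_0\in(m_-,m_+)$. Integration by parts and the monotonicity just proved give

$$
(m_+-m_-)(\bar D-\ell)=\int_{m_-}^{m_+}H''\,l\ \ge\ \frac{H''(m_0)}{H(m_0)}\int_{m_-}^{m_+}H\,l .
$$

Because $H(m_+)\le H\le H(m_-)$ on the interval,

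$$
\int_{m_-}^{m_+}H\,l\ \ge\ \frac{(m_+-m_-)^2}{2}\big(\kappa_+H(m_+)-\kappa_-H(m_-)\big),
$$

which is positive by (12). Thus $R<1$, and (14) gives

$$
1<m_+/m_-<m_+^\circ/m_-^\circ. \tag{15}
$$

Since $b_2/b_1=(m_+-m_-)/(m_++m_-)$, this proves part (a).

**Part (b) for $\psi\ge1$.** When $m_+>m_->0$, equation (3) becomes

$$
\mathrm{Acc}=\Phi\bigg(\Big[\frac{\sigma^2}2\Big(1+\frac{m_+^2}{m_-^2}\Big)+\frac{\alpha^2}{m_-^2}\Big]^{-1/2}\bigg). \tag{16}
$$

At $\psi=1$ we have $\mathrm{Acc}_{\rm emp}=1/2$, so part (a) suffices.

For $\psi>1$, the empirical limit is $(\boldsymbol b^\circ,\alpha^\circ)$ with $(\alpha^\circ)^2=\tau^2/(\psi-1)$. The triple $(1,\boldsymbol b^\circ,\alpha^\circ)$ is feasible in (5), because $\tau^2+(\alpha^\circ)^2=\psi(\alpha^\circ)^2$.

Let $(U,\boldsymbol b,\alpha)$ be the minimizer for one of the other three rows. By (13) it differs from this triple, so its objective is strictly smaller. On the other hand, $\|U\|\ge1$, and (13) gives

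$$
\|PU\|^2=\boldsymbol b^\top\Sigma\boldsymbol b=\sum_\pm(\kappa_\pm+\sigma^2/2)\,m_\pm^2>\|P1\|^2.
$$

Therefore $\alpha<\alpha^\circ$. With (13), (15) and (16), this proves all three comparisons.

The feasible set of (5) grows with $\psi$. For nonlinear shrinkage, $J^*$ and hence $\alpha$ thus stay bounded as $\psi\to1$. By (13), (15) and (16), $\mathrm{Acc}_{\rm LW}$ stays bounded away from $1/2$.

**Part (b) for $\psi<1$.** Unprimed quantities refer to empirical whitening. Primed quantities refer to no whitening, for which $\theta'=1$. In both rows $t=\theta\alpha$, so (7) gives $\eta=\mu(\psi-\ell)$. Hence

$$
\ell=\psi>\ell'.
$$

For each row, put $\varsigma^2=\sigma^2\|\boldsymbol b\|^2+\alpha^2$, $z_\pm=m_\pm/\varsigma$ and $x_\pm=x(m_\pm)=z_\pm-1/(\theta\varsigma)$. Then $\mathrm{Acc}=\Phi(z_-)$. Given $A=\pm1$, the variable $W/\varsigma$ has the law of $\theta(G-x_\pm)_++(1-\theta)(G-z_\pm)$. Define

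$$
V_\theta(x)=\operatorname{Var}\big(\theta(G-x)_++(1-\theta)G\big).
$$

Equation (12) and the constraint $\mathbb EW^2=\psi\alpha^2$ become

$$
\theta B(x_\pm)-(1-\theta)z_\pm=\frac{\sigma^2\ell z_\pm}{2\kappa_\pm}, \tag{17}
$$

$$
\psi\Big(1-\frac{\sigma^2}2(z_+^2+z_-^2)\Big)=\sum_\pm\kappa_\pm\bigg[\Big(\frac{\sigma^2\ell z_\pm}{2\kappa_\pm}\Big)^2+V_\theta(x_\pm)\bigg]. \tag{18}
$$

Suppose, for a contradiction, that $z_-\ge z_-'$. Then (17) and $\ell>\ell'$ give $B(x_-)>B(x_-')$, so $x_-<x_-'$.

*Case 1: $z_+\ge z_+'$.* The same argument gives $x_+<x_+'$. For $x\le x'$, the derivative of $g\mapsto\theta(g-x)_++(1-\theta)g$ is at least that of $g\mapsto(g-x')_+$, which is nonnegative. The identity $\operatorname{Var}f(G)=\frac12\mathbb E(f(G)-f(\tilde G))^2$, with an independent copy $\tilde G$, then gives $V_\theta(x_\pm)\ge V_1(x_\pm')$. So the right side of (18) is strictly larger for empirical whitening, while the left side is no larger. This is a contradiction.

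*Case 2: $z_+<z_+'$.* Then $m_+/m_-<m_+'/m_-'$, so $R<R'$ by (14). We show that also $R\ge R'$.

The gap $\Delta=x_+-x_-=z_+-z_-$ satisfies $0<\Delta<\Delta'$. Define

$$
R_0(x,e)=\frac{\kappa_+\bar\Phi(x+e)+\kappa_-\bar\Phi(x)}{\int_0^1\bar\Phi(x+re)\,dr}.
$$

Then $R'=R_0(x_-',\Delta')$. The ratio $R$ is obtained from $R_0(x_-,\Delta)$ by adding $(1-\theta)/\theta$ to both numerator and denominator, so $R\ge\min(1,R_0(x_-,\Delta))$. Since $R'<1$ by Step 2, it suffices to show that $R_0$ is nonincreasing in each argument on $[x_-,x_-']\times[\Delta,\Delta']$.

The Gaussian hazard rate $h=\varphi/\bar\Phi$ is positive, increasing and convex (Sampford, 1953). In particular, $\bar\Phi(x+e)/\bar\Phi(x)=\exp(-\int_x^{x+e}h)$ decreases in both $x$ and $e$. Integrating over $e>0$ shows that $B/\bar\Phi$ is decreasing. Throughout the rectangle, (17) with $\theta'=1$ therefore gives

$$
\frac{\kappa_+\bar\Phi(x+e)}{\kappa_-\bar\Phi(x)}\ \ge\ \frac{\kappa_+\bar\Phi(x_+')}{\kappa_-\bar\Phi(x_-')}\ \ge\ \frac{\kappa_+B(x_+')}{\kappa_-B(x_-')}=\frac{z_+'}{z_-'}>1. \tag{19}
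$$

Let $\mathbb E_1$ denote expectation under the law on $\{0,1\}$ with weights proportional to $\kappa_-\bar\Phi(x)$ and $\kappa_+\bar\Phi(x+e)$. Let $\mathbb E_2$ denote expectation under the density on $[0,1]$ proportional to $\bar\Phi(x+re)$. Each partial derivative of $\log R_0$ equals $\mathbb E_2f-\mathbb E_1f$. Here $f(r)=h(x+re)$ for the derivative in $x$, and $f(r)=r\,h(x+re)$ for the derivative in $e$.

Both choices of $f$ are increasing and convex, so

$$
\mathbb E_1f\ \ge\ \frac{f(0)+f(1)}2\ \ge\ \int_0^1f\ \ge\ \mathbb E_2f .
$$

The first inequality uses (19), the second uses convexity, and the third uses that the density is decreasing. Both partial derivatives are thus nonpositive, and $R\ge R'$. This is a contradiction.

Both cases are impossible, so $z_-<z_-'$. This completes part (b).

**Part (c).** Part (a) gives $\mathrm{Acc}_{\rm emp}>1/2$. Consider the row without whitening. Since $\psi>1/2=\mathbb EG_-^2$, the construction in Lemma 1 gives a feasible point with $\boldsymbol b=\boldsymbol 0$. Hence $J^*$ is bounded uniformly in $s$. As $s\to\infty$, the minimizer therefore has $\boldsymbol b\to\boldsymbol 0$.

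By (6), $W=(1-\boldsymbol b^\top S-\alpha G)_+$, so

$$
\mathbb E[SW]=\boldsymbol\beta\,\mathbb E(1-\alpha G)_++o(1),\qquad \mathbb E(1-\alpha G)_+\ge1.
$$

The equation $s^2\Gamma\boldsymbol b=\mu\mathbb E[SW]$ from (7) now shows that $b_1>0$ for large $s$ and that $b_2/b_1\to\rho\gamma^2>1$. By (3), $\mathrm{Acc}_{\rm none}<1/2$ for all sufficiently large $s$. ∎
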